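# The Least Tangent Excess of Convex Inner Approximations at Regular KKT Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing nonconvex constraints by convex ones can add curvature along the active tangent space. Akoa recently bounded this tangent excess from below for componentwise Hessian corrections of quadratically constrained quadratic programs (QCQPs), testing one direction at a time. We determine its infimum over all convex inner approximations, including nonsmooth ones and those that couple the constraints. Consider a $C^2$ program at a Karush–Kuhn–Tucker (KKT) point with independent active gradients, strict complementarity and a positive definite reduced Hessian. The infimum is the value $\kappa_*$ of an explicit semidefinite program, and constant quadratic corrections approach it on every instance.

Three further results hold when the equalities are affine and all components are convexified. The infimum of the worst-case one-step error factor under small linear perturbations of the objective is $\kappa_*/(1+\kappa_*)$. Given bounds on component inertia or rank, we find the sharp inequality between $\kappa_*$ and the directional bound $\omega$. For $m$ nonconvex components, we prove $\kappa_*\le\min\{m\omega,\sqrt{m\omega(1+\omega)}\}$, which is sharp within a factor of three and asymptotically sharp as $\omega\to0$ or $m\to\infty$.

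**Keywords:** nonconvex QCQP, inner approximation, difference of convex programming, tangent excess, matrix cube

**MSC Classification:** 90C26, 90C30, 90C22

## 1 Introduction

A convex model of a nonconvex program can be more curved than the program itself along feasible directions. This additional curvature shortens the steps of methods that minimize the model. We determine how much of it is unavoidable at a regular KKT point, meaning one with independent active gradients, strict complementarity and a positive definite reduced Hessian.

Choose tangent coordinates in which the reduced Lagrangian Hessian is the identity. Let $-A_i$ be the multiplier-weighted tangent Hessian of the $i$th convexified component. Akoa [2, Theorem 2.1] proved that componentwise positive semidefinite corrections have relative tangent excess at least

$$\omega=\max_{\|u\|=1}\sum_i[u^TA_iu]_+ . \tag{1}$$

He also gave a family of QCQPs with one tangent direction on which equality holds. This leaves open the least excess on a given instance, and whether convex models of another form can do better.

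Both questions are answered by

$$\kappa_*=\max_{W\succeq0,\ \operatorname{tr}W=1}\ \sum_i\operatorname{tr}\big(W^{1/2}A_iW^{1/2}\big)_+ , \tag{2}$$

where $B_+$ is the positive spectral part of $B$. Restricting $W$ to rank one gives (1). Theorem 2.3 shows that, at a regular point, every convex inner approximation has excess at least $\kappa_*$, and that constant quadratic corrections come arbitrarily close. The approximation need not be smooth, componentwise, or derived from a difference-of-convex (DC) decomposition. For fully convex models with affine equalities, Theorem 3.1 converts this into a one-step error factor.

Section 4 measures the gain over (1), under a normalization that holds for such models. The directional bound can be exponentially small in the tangent dimension while $\kappa_*$ has any prescribed positive value. For components of rank at most $k\ge2$, its infimum has exact order $\kappa_*^{(k+1)/2}$ as $\kappa_*\to0$.

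Inner approximation goes back to Marks and Wright [11] and includes the DC algorithm and the convex–concave procedure [9, 10]. For smooth models, the relation between added curvature and local rate is established in [8, 12] and [2, Theorem 5.3]; see also [14]. Bomze and Locatelli [5] and Ahmadi and Hall [1] study good DC decompositions of a single function. Pirani [16] shows that, for a cutting-plane criterion, a quadratic first component is optimal among smooth DC decompositions. Maximal convex sets for one quadratic inequality are constructed in [13].

Problem (2) is a one-sided form of the dual of the matrix cube relaxation of Ben-Tal and Nemirovski [3]. Equivalent quantities occur in quantum steering [4]. The duality step and Gaussian test below follow [3]. Averaging over rotations was used by Helton, Klep, McCullough and Schweighofer [7] to prove sharpness of the matrix cube constant, and by Sekatski [17] for a related two-parameter threshold. Anticommuting examples appear in Passer, Shalit and Solel [15], and quadratic test matrices in [6]. The contributions here are the lower bound for arbitrary convex sets, its matching construction and error factor, and the nonlinear comparisons between $\omega$ and $\kappa_*$.

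## 2 Convex restrictions and tangent excess

Consider

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x)\le0,\qquad h(x)=0, \tag{3}$$

with finitely many $C^2$ functions. Fix a KKT point $(x_*,\lambda_*,\nu_*)$ and translate so that $x_*=0$ and $f(0)=0$. The Lagrangian at these multipliers satisfies

$$L(x):=f(x)+\lambda_*^Tg(x)+\nu_*^Th(x)=\tfrac12x^TH_*x+o(\|x\|^2).$$

### 2.1 Tangent and normal coordinates

Let $\mathcal A$ index the active inequalities and put $\mathcal A_0=\{0\}\cup\mathcal A$. The rows of $J$ are the gradients of the active inequalities and of the equalities. Let $Z$ be an orthonormal basis of $\ker J$. Throughout, we assume

$$d=\dim\ker J\ge1,\qquad H_T=Z^TH_*Z\succ0 .$$

The point is *regular* if, in addition, $J$ has full row rank and $\lambda_{i,*}>0$ for $i\in\mathcal A$. Set

$$T=ZH_T^{-1/2},\qquad u(x)=H_T^{1/2}Z^Tx,\qquad \pi(x)=(I-ZZ^T)x .$$

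Then $x=Tu(x)+\pi(x)$ and $T^TH_*T=I$. Write $Q_0=\nabla^2f(0)$, $Q_i=\nabla^2g_i(0)$, $w_0=1$, $w_i=\lambda_{i,*}$, and

$$A_i=-w_iT^TQ_iT .$$

Fix the set $\mathcal C\subseteq\mathcal A_0$ of components to be convexified. The sums in (1) and (2) run over $\mathcal C$. A family of corrections $M=(M_i)_{i\in\mathcal C}$ is *admissible* if $M_i\succeq0$ and $Q_i+M_i\succeq0$. Its excess, as defined in [2], is

$$\kappa(M)=\lambda_{\max}(E_M),\qquad E_M=\sum_{i\in\mathcal C}w_iT^TM_iT .$$

We set $M_i=0$ outside $\mathcal C$, since further positive semidefinite corrections cannot decrease the excess.

### 2.2 The excess of a convex restriction

A general convex set has no Hessian, so we measure its excess through optimal values. Introduce an epigraph variable $z$ and put $G_0(x,z)=f(x)-z$ and $G_i(x,z)=g_i(x)$. Let

$$\mathcal F=\{(x,z):\|x\|\le r_0,\ g(x)\le0,\ h(x)=0,\ f(x)\le z\}.$$

On $\mathcal F$,

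$$z=L(x)-\sum_{i\in\mathcal A_0}w_iG_i(x,z),\qquad w_iG_i(x,z)\le0 . \tag{4}$$

We need a form of the usual growth estimate.

**Lemma 2.1** (Localization) *At a regular point, there are $r_0,c_0>0$ such that $\|u(x)\|^2+\|\pi(x)\|\le c_0z$ on $\mathcal F$.*

*Proof* Put $\Delta=z-L(x)\ge0$, and let $c$ denote constants independent of small $r_0$. Strict complementarity and (4) give $|g_i(x)|\le c\Delta$ for $i\in\mathcal A$. Hence $\|Jx\|\le c(\Delta+\|x\|^2)$. Since $J$ is injective on the normal space, the same bound holds for $\|\pi\|$. Moreover, $\|x\|^2\le c\|u\|^2+r_0\|\pi\|$. For small $r_0$, therefore,

$$\|\pi\|\le c(\Delta+\|u\|^2).$$

Taylor's formula gives $|L(x)-\frac12\|u\|^2|\le\eta(\|u\|^2+\|\pi\|)$, where $\eta\to0$ as $r_0\to0$. Thus $z=L(x)+\Delta\ge\frac14(\|u\|^2+\Delta)$ for small $r_0$. Combining the two estimates proves the claim. □

Fix such an $r_0$. A *convex restriction* is any convex set $K\subseteq\mathbb R^{n+1}$ on which $\|x\|\le r_0$ and $G_i\le0$ for every $i\in\mathcal C$. The model problem minimizes $z$ over $K\cap\mathcal F$, so the equalities and the remaining components are retained exactly. Define

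$$V_K(u)=\inf\{z:(x,z)\in K\cap\mathcal F,\ u(x)=u\},\qquad \kappa(K)=\limsup_{u\to0}\frac{2V_K(u)}{\|u\|^2}-1, \tag{5}$$

with $\inf\emptyset=+\infty$. This covers nonsmooth convex majorants and sets constructed from several constraints jointly. It also covers convex formulations with auxiliary variables, since their projections are convex.

For admissible $M$ and $0<r_1\le r_0$, let

$$K_M=\{(x,z):\|x\|\le r_1,\ G_i(x,z)+\tfrac12x^TM_ix\le0\ \ (i\in\mathcal C)\}.$$

For a QCQP this is a convex restriction. For $C^2$ data it is one if every $Q_i+M_i$, $i\in\mathcal C$, is positive definite and $r_1$ is small. The two definitions of excess agree.

**Lemma 2.2** (Quadratic restrictions) *At a regular point, every admissible $M$ satisfies*

$$V_{K_M}(u)=\tfrac12u^T(I+E_M)u+o(\|u\|^2).$$

*In particular, $\kappa(K_M)=\kappa(M)$.*

*Proof* On $K_M\cap\mathcal F$, identity (4) gives

$$z\ge L(x)+\tfrac12\sum_iw_ix^TM_ix . \tag{6}$$

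Equality holds if $G_i+\frac12x^TM_ix=0$ for all $i\in\mathcal A_0$. The linear map $x\mapsto(u(x),Jx)$ is invertible. By the inverse function theorem, these equations together with $h(x)=0$ and $u(x)=u$ have a solution with $x=Tu+O(\|u\|^2)$. It belongs to $K_M\cap\mathcal F$ for small $u$, which proves the upper estimate.

Every competing point with a smaller $z$ also has $x=Tu+O(\|u\|^2)$, uniformly, by Lemma 2.1. Inequality (6) then gives the lower estimate. □

### 2.3 The least tangent excess

**Theorem 2.3** (Exact tangent excess) *Let $\kappa_*$ be defined by (2).*

*(a) At any KKT point with $H_T\succ0$, the infimum of $\kappa(M)$ over admissible corrections is $\kappa_*$. It is unchanged if $Q_i+M_i\succ0$ is required for $i\in\mathcal C$. It is attained by admissible corrections if $\operatorname{range}(Z^TQ_i)=\operatorname{range}(Z^TQ_iZ)$ for every $i\in\mathcal C$.*

*(b) At a regular point, every convex restriction satisfies $\kappa(K)\ge\kappa_*$. Consequently,*

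$$\inf_K\kappa(K)=\inf_M\kappa(M)=\kappa_*\ge\omega .$$

*Proof* (a) Consider the semidefinite program

$$\min\Big\{\kappa:\ \sum_{i\in\mathcal C}X_i\preceq\kappa I,\quad X_i\succeq0,\quad X_i\succeq A_i\Big\}. \tag{7}$$

Its dual maximizes $\sum_i\operatorname{tr}(A_iY_i)$ subject to $W\succeq0$, $\operatorname{tr}W=1$ and $0\preceq Y_i\preceq W$. Both programs are strictly feasible, so their values agree and are attained. The feasible $Y_i$ are the matrices $W^{1/2}P_iW^{1/2}$ with $0\preceq P_i\preceq I$. Maximizing over $P_i$ shows that the common value is $\kappa_*$. An admissible $M$ gives the feasible choice $X_i=w_iT^TM_iT$, so $\kappa(M)\ge\kappa_*$.

Conversely, take a solution of (7). If $w_i=0$, let $M_i$ be a large multiple of the identity. Otherwise put

$$X=w_i^{-1}H_T^{1/2}X_iH_T^{1/2},\qquad C=Z^TQ_iZ,$$

so that $X\succeq0$ and $C+X\succeq0$. Complete $Z$ to an orthonormal basis $[Z,N]$. Suppose that $Z^TQ_iN=(C+2X)F$ for some matrix $F$. Define $M_i$ in this basis by the first formula below, which implies the second:

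$$M_i=\begin{bmatrix}X&-XF\\-F^TX&\gamma I\end{bmatrix},\qquad Q_i+M_i=\begin{bmatrix}C+X&(C+X)F\\F^T(C+X)&N^TQ_iN+\gamma I\end{bmatrix}.$$

Completing squares shows that both matrices are positive semidefinite for large $\gamma$. Also $w_iT^TM_iT=X_i$.

The range of $C+2X$ is the sum of the ranges of $X$ and $C+X$, so it contains the range of $C$. Hence $F$ exists under the stated range condition, and the infimum is attained. In general, replace each $X_i$ by $X_i+\varepsilon I$. Then $C+2X\succ0$, so $F$ exists, and both displayed matrices are positive definite for large $\gamma$. The resulting excess is at most $\kappa_*+|\mathcal C|\varepsilon$.

(b) By (a) and Lemma 2.2, only the lower bound remains. Let $\kappa(K)<\kappa<\infty$. For every small $u\ne0$, choose $(x_u,z_u)\in K\cap\mathcal F$ with

$$u(x_u)=u,\qquad z_u\le\tfrac12(1+\kappa)\|u\|^2 .$$

Lemma 2.1 gives $\|\pi(x_u)\|\le c_1\|u\|^2$ for a constant $c_1$.

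We first extract one convex function for each component. For small $\delta>0$, put

$$K_\delta=\{(x,z)\in K:\|u(x)\|<2\delta,\ \|\pi(x)\|\le4c_1\delta^2\}.$$

This set is convex. Its tangent coordinates fill the ball $\Omega=\{u:\|u\|<2\delta\}$; the origin is obtained as a midpoint. Let $\ell_i$ be the linear part of $-w_iG_i$ at the origin. On $K_\delta$ we have $x=Tu+O(\delta^2)$, and each $G_i$ is affine in $z$. Hence, uniformly on $K_\delta$,

$$\big|-w_iG_i(x,z)-\ell_i(x,z)-\tfrac12u^TA_iu\big|\le\varepsilon_\delta,\qquad \varepsilon_\delta=o(\delta^2), \tag{8}$$

where $u=u(x)$. For $i\in\mathcal C$ and $u\in\Omega$, define

$$\psi_i(u)=\inf\{\ell_i(x,z):(x,z)\in K_\delta,\ u(x)=u\},\qquad e_i(u)=\psi_i(u)+\tfrac12u^TA_iu .$$

Since $G_i\le0$ on $K$, estimate (8) gives $e_i\ge-\varepsilon_\delta$. Thus $\psi_i$ is finite. It is convex as a partial infimum of a linear function over a convex set, and is therefore continuous on $\Omega$.

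Testing each infimum at $(x_u,z_u)$ and using (4) gives

$$\sum_{i\in\mathcal C}e_i(u)\le z_u-L(x_u)+o(\delta^2)\le\tfrac\kappa2\|u\|^2+o(\delta^2). \tag{9}$$

This holds uniformly for $0\ne u\in\Omega$, and at $u=0$ by continuity. On the other hand, convexity of $\psi_i$ gives, for $u,u'\in\Omega$,

$$\frac{e_i(u)+e_i(u')}2\ge e_i\Big(\frac{u+u'}2\Big)+\frac18(u-u')^TA_i(u-u')\ge\frac18(u-u')^TA_i(u-u')-\varepsilon_\delta . \tag{10}$$

We now average (10), using one distribution for all components and a different reflection for each. Let $W$ attain (2) and put $B_i=W^{1/2}A_iW^{1/2}$. Let $P_i$ be the orthogonal projection onto the positive spectral subspace of $B_i$. Take $\xi$ uniformly distributed on the sphere of radius $\delta$ in $\mathbb R^d$, and set

$$u=W^{1/2}\xi,\qquad u'=W^{1/2}(I-2P_i)\xi .$$

Both vectors lie in $\Omega$. They have the same distribution because $I-2P_i$ is orthogonal. Moreover,

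$$(u-u')^TA_i(u-u')=4\,\xi^T(B_i)_+\xi .$$

Taking expectations in (10) yields

$$\mathbb E\,e_i(u)\ge\frac{\delta^2}{2d}\operatorname{tr}(B_i)_+-\varepsilon_\delta .$$

Sum over $i$ and compare with (9). Since $\mathbb E\|u\|^2=\delta^2/d$, we obtain $\kappa_*\le\kappa+o(1)$. Let $\delta\to0$ and then $\kappa\downarrow\kappa(K)$. □

The infimum in (a) need not be attained without a range condition. The example in [2, Section 2.3], with $Q=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and the first axis as tangent space, has zero tangent Hessian. Yet every admissible correction of $Q$ has a positive tangent part.

Part (b) cannot be deduced from (a) by replacing each convex majorant with a smaller convex quadratic one. On $\mathbb R^3$, the convex function $\|u\|_1^2$ majorizes the indefinite form

$$q(u)=2\|u\|^2-(u_1+u_2+u_3)^2,$$

with equality on the coordinate axes. A quadratic form between the two differs from $q$ by a positive semidefinite form with zero diagonal. It therefore equals $q$ and is not convex.

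## 3 A local error factor without smoothness

At a regular point, [2, Theorem 5.3] assigns the spectral factor $\kappa(M)/(1+\kappa(M))$ to the iteration with fixed corrections $M$. By Theorem 2.3, the infimum of these factors is $\kappa_*/(1+\kappa_*)$. A nonsmooth model need not have a differentiable solution map. We can still measure the error left by one step.

Perturb the objective to $f(x)-v^Tu(x)$, with $v\in\mathbb R^d$ small. As shown in the proof below, the perturbed local solution has tangent coordinate $v+o(\|v\|)$. Start from the old solution and minimize $z-v^Tu(x)$ over a closed convex set $K\subseteq\mathcal F$ containing the origin. Let $u_K(v)$ be the tangent coordinate of any minimizer. The worst-case fraction of the tangent error that remains is

$$\rho(K)=\limsup_{v\to0}\frac{\|u_K(v)-v\|}{\|v\|}.$$

**Theorem 3.1** (Optimal one-step factor) *Suppose the point is regular, the equalities are affine and $\mathcal C=\mathcal A_0$. For any selection of minimizers,*

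$$\inf_K\rho(K)=\frac{\kappa_*}{1+\kappa_*},$$

*where $K$ ranges over the closed convex subsets of $\mathcal F$ containing the origin.*

*Proof* The function $V=V_K$ is convex and nonnegative, with $V(0)=0$. It is lower semicontinuous and has bounded domain, since $K$ is closed and bounded in $x$. Its conjugate $V^*$ is therefore finite, with $V^*(0)=0$ and $u_K(v)\in\partial V^*(v)$.

Suppose $\rho(K)<\theta<1$. For some $\delta>0$, we have $v^Tu_K(v)\ge(1-\theta)\|v\|^2$ whenever $\|v\|\le\delta$. Integration along rays gives

$$V^*(v)\ge\tfrac12(1-\theta)\|v\|^2\qquad(\|v\|\le\delta).$$

Let $\|u\|<(1-\theta)\delta/2$. The concave function $v\mapsto v^Tu-V^*(v)$ vanishes at zero and is negative on the sphere $\|v\|=\delta$. It is thus negative outside that sphere. Biconjugacy gives

$$V(u)=\sup_{\|v\|\le\delta}\{v^Tu-V^*(v)\}\le\frac{\|u\|^2}{2(1-\theta)} .$$

Theorem 2.3(b) now implies $1+\kappa_*\le1/(1-\theta)$. This proves the lower bound.

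For the upper bound, take admissible $M$ with $Q_i+M_i\succ0$ and a small $r_1$. Then $K=K_M\cap\mathcal F=K_M\cap\{h=0\}$ is closed and convex. The minimizer $u=u_K(v)$ satisfies $\|u\|^2/c_0\le V_K(u)\le v^Tu$, so $u=O(\|v\|)$. Compare its value with that at $\bar u=(I+E_M)^{-1}v$. Lemma 2.2 gives

$$(u-\bar u)^T(I+E_M)(u-\bar u)=o(\|v\|^2).$$

Hence $\rho(K)=\|I-(I+E_M)^{-1}\|=\kappa(M)/(1+\kappa(M))$, and Theorem 2.3(a) completes the proof.

The last comparison did not use convexity. Applied to $\mathcal F$ with no corrections, it gives the expansion $v+o(\|v\|)$ stated above. □

The theorem concerns one set $K$ that serves all perturbations. This is the situation for the convex–concave procedure, whose corrections do not depend on the linear part of the objective.

## 4 Sharp comparison with the directional bound

Only the components in $\mathcal N=\{i\in\mathcal C:A_i\not\preceq0\}$ contribute to (1) and (2). In this section we use the normalization

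$$\sum_{i\in\mathcal N}A_i\succeq-I . \tag{11}$$

It holds when the equalities are affine and $\mathcal C=\mathcal A_0$, because then $\sum_{i\in\mathcal A_0}A_i=-I$. On any other instance, the sum in (11) dominates $-\sigma I$ for some $\sigma>0$. The inequalities below then apply to $\omega/\sigma$ and $\kappa_*/\sigma$.

For $m$ components of tangent rank at most $k$, the matrix cube results of [3, 7, 15] give

$$1+2\kappa_*\le\min\{\vartheta(k),\sqrt m\}\,(1+2\omega). \tag{12}$$

Here $1/\vartheta(k)$ is the minimum of $\mathbb E|\zeta^TB\zeta|$ over symmetric $k\times k$ matrices with $\operatorname{tr}|B|=1$, for a standard Gaussian vector $\zeta$. We use (12) only for comparison. For $k,m\ge2$, its bound on $\kappa_*$ does not vanish with $\omega$.

### 4.1 A family of QCQPs

Given symmetric matrices with $\sum_{i=1}^mA_i\succeq-I$, consider

$$\min_{u,p}\ \sum_ip_i+\tfrac12u^T\Big(I+\sum_iA_i\Big)u\quad\text{subject to}\quad-p_i-\tfrac12u^TA_iu\le0\quad(1\le i\le m). \tag{13}$$

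This extends example (8) of [2]. The objective is convex and is at least $\frac12\|u\|^2$ on the feasible set. The origin is the unique solution. It is regular, with unit multipliers and $H_T=I$. Its constraints have exactly the prescribed matrices $A_i$, and (11) holds with $\mathcal C=\mathcal A_0$. To construct examples, it therefore suffices to construct matrices.

Taking $X_i=(A_i)_+$ in (7) and $W=I/d$ in (2) shows that

$$\sum_i(A_i)_+=\kappa I\quad\Longrightarrow\quad\kappa_*=\kappa . \tag{14}$$

For example, the four matrices $\pm\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$ and $\pm\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ give $\omega=\sqrt2$ and $\kappa_*=2$.

### 4.2 Prescribed component inertia

Let $Y_s$ and $Y'_t$ be independent averages of $s$ and $t$ squared independent standard Gaussian variables, with $Y_\infty=Y'_\infty=1$. For $a,b\ge0$, put

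$$\phi_{s,t}(a,b)=\mathbb E\,[aY_s-bY'_t]_+ .$$

This function is subadditive in $(a,b)$ and nonincreasing in $b$. For a finite nonempty set $\mathcal I\subset\{1,2,\dots,\infty\}^2$, define

$$\Phi_{\mathcal I}(\kappa)=\min\Big\{\sum_{(s,t)\in\mathcal I}\phi_{s,t}(a_{st},b_{st}):\ a_{st},b_{st}\ge0,\ \sum a_{st}=\kappa,\ \sum b_{st}=1+\kappa\Big\}.$$

For a single pair, this is $\phi_{s,t}(\kappa,1+\kappa)$.

An instance has *type* $\mathcal I$ if each indefinite $Z^TQ_iZ$, $i\in\mathcal N$, has at most $s$ negative and $t$ positive eigenvalues for some $(s,t)\in\mathcal I$. Components of rank at most $k\ge2$ give the type $\mathcal I_k=\{(s,k-s):1\le s<k\}$.

**Theorem 4.1** (Range of the directional bound) *Every instance of type $\mathcal I$ satisfying (11) has*

$$\Phi_{\mathcal I}(\kappa_*)\le\omega\le\kappa_* .$$

*Conversely, whenever $\kappa>0$ and $\Phi_{\mathcal I}(\kappa)<\omega'\le\kappa$, some QCQP (13) of type $\mathcal I$ has $\kappa_*=\kappa$ and $\omega=\omega'$. If all pairs are finite, its tangent dimension can be taken to be $\max_{\mathcal I}(s+t)$.*

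*Proof* Let $W$ attain (2). For $i\in\mathcal N$, put

$$B_i=W^{1/2}A_iW^{1/2},\qquad a_i=\operatorname{tr}(B_i)_+,\qquad b_i=\operatorname{tr}(-B_i)_+ .$$

Then $\sum a_i=\kappa_*$, and (11) gives $\sum b_i\le1+\kappa_*$. Applying (1) to $W^{1/2}\zeta$, with $\zeta$ standard Gaussian, yields

$$\sum_i\mathbb E[\zeta^TB_i\zeta]_+\le\omega\,\mathbb E\,\zeta^TW\zeta=\omega .$$

Suppose $A_i$ is indefinite and has the assigned pair $(s,t)$. Then $B_i$ has at most $s$ positive and $t$ negative eigenvalues. Pad these two lists with zeros to lengths $s$ and $t$. The expectation is convex in the eigenvalues and invariant under permutations within each list. Averaging over these permutations gives

$$\mathbb E[\zeta^TB_i\zeta]_+\ge\phi_{s,t}(a_i,b_i).$$

If a length is infinite, use Jensen's inequality to replace the corresponding Gaussian sum by its mean. If $A_i\succeq0$, then $b_i=0$ and equality holds for any pair. Grouping components by their pairs and using subadditivity and monotonicity proves $\omega\ge\Phi_{\mathcal I}(\kappa_*)$.

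For the converse, take minimizers $a_{st},b_{st}$ in the definition of $\Phi_{\mathcal I}(\kappa)$. Since $\mathbb E|Y_s-1|\to0$, infinite indices can be replaced by finite ones while keeping $\sum\phi_{s,t}(a_{st},b_{st})<\omega'$. Let $d=\max(s+t)$ and define the $d\times d$ matrices

$$D_{st}=d\cdot\operatorname{diag}\Big(\frac{a_{st}}sI_s,\ -\frac{b_{st}}tI_t,\ 0\Big).$$

For a Haar-distributed orthogonal matrix $O$ and a unit vector $u$, the polar decomposition of a Gaussian vector gives

$$\mathbb E[u^TO^TD_{st}Ou]_+=\phi_{s,t}(a_{st},b_{st}).$$

The integrands are uniformly Lipschitz on the unit sphere. The law of large numbers on a fine finite net therefore supplies a finite list $\mathcal O$ of orthogonal matrices with

$$\max_{\|u\|=1}\ \frac1{|\mathcal O|}\sum_{O\in\mathcal O}\sum_{(s,t)}[u^TO^TD_{st}Ou]_+<\omega' .$$

Replace each $O$ by all products $O\Pi$, where $\Pi$ is a signed permutation matrix. The inequality is preserved. The average of $O^TXO$ over the new list is $(\operatorname{tr}X/d)I$ for every symmetric $X$.

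Take the matrices $O^TD_{st}O/|\mathcal O|$ as the $A_i$. They satisfy $\sum A_i=-I$ and $\sum(A_i)_+=\kappa I$, and their directional bound $\omega_0$ is less than $\omega'$. Multiply them by $1-\theta$, where $0\le\theta\le1$, and append the $d$ coordinate projections, each multiplied by $\theta\kappa$. The positive parts still sum to $\kappa I$, so $\kappa_*=\kappa$ by (14). The sum of all the matrices dominates $-I$. The directional bound is $(1-\theta)\omega_0+\theta\kappa$, which equals $\omega'$ for a suitable $\theta$. □

**Corollary 4.2** (Explicit bounds) *Assume (11) and $\kappa_*>0$. The first three bounds below are best possible for every value of $\kappa_*$.*

*(i) For type $\{(2,\infty)\}$, in every dimension, $\omega\ge\kappa_*\exp(-1-1/\kappa_*)$.*

*(ii) For type $\{(2,2)\}$, $\omega\ge\kappa_*^2/(1+2\kappa_*)$.*

*(iii) For type $\{(1,1)\}$,*

$$\omega\ge\frac2\pi\Big(\sqrt{\kappa_*(1+\kappa_*)}-\arctan\sqrt{\frac{\kappa_*}{1+\kappa_*}}\Big).$$

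*(iv) For fixed $k\ge2$, the ratio $\Phi_{\mathcal I_k}(\kappa)/\kappa^{(k+1)/2}$ lies between two positive constants for $0<\kappa\le1$.*

*(v) For every $\kappa>0$ and integer $s\ge1$, some QCQP with tangent dimension $2s$ has $\kappa_*=\kappa$ and*

$$\omega\le\frac{4\kappa(1+\kappa)}s\Big(1-\frac1{(1+2\kappa)^2}\Big)^{s/2}.$$

*Proof* The variable $Y_2$ is exponential with mean one. Thus

$$\phi_{2,t}(a,b)=a\,\mathbb E\,e^{-bY'_t/a}=a\Big(1+\frac{2b}{ta}\Big)^{-t/2},$$

with value $ae^{-b/a}$ for $t=\infty$. This gives (i) and (ii). Polar coordinates give

$$\phi_{1,1}(a,b)=\frac4\pi\int_0^{\arctan\sqrt{a/b}}(a\cos^2\alpha-b\sin^2\alpha)\,d\alpha=\frac2\pi\Big(\sqrt{ab}-(b-a)\arctan\sqrt{a/b}\Big),$$

which proves (iii).

For finite $t$, the density of $Y'_t$ is a constant multiple of $y^{t/2-1}e^{-ty/2}$. Hence $\mathbb E[y-Y'_t]_+$ is at most a constant times $y^{1+t/2}$ for $y\ge0$, and at least a positive constant times this power for $0\le y\le1$. It follows that $\phi_{s,t}(a,b)$ has order $a^{1+t/2}$ for $0<a\le1$ and $1\le b\le2$. Using only the pair $(1,k-1)$ gives the upper bound in (iv). For the lower bound, some $a_{st}$ is at least $\kappa/(k-1)$, while $b_{st}\le2$ and $t\le k-1$.

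For (v), use $[y]_+\le e^{\tau y}/(e\tau)$ with $\tau=s/(4\kappa(1+\kappa))$. The chi-square moment generating function gives

$$\phi_{s,s}(\kappa,1+\kappa)\le\frac1{e\tau}\Big[\Big(1-\frac1{2(1+\kappa)}\Big)\Big(1+\frac1{2\kappa}\Big)\Big]^{-s/2}.$$

This is $1/e$ times the stated bound. Since also $\phi_{s,s}(\kappa,1+\kappa)<\kappa$, Theorem 4.1 supplies the instance. □

The identity $2[y]_+=|y|+y$ gives $2\phi_{s,k-s}(a,b)\ge(a+b)/\vartheta(k)+a-b$. Theorem 4.1 therefore implies the rank bound in (12). It remains sharp when $\kappa_*\le(\vartheta(k)-1)/2$, where that bound gives no information about $\omega$.

### 4.3 A prescribed number of components

For $m\ge1$ and a number $\omega>0$, let $\bar\kappa_m(\omega)$ be the supremum of $\kappa_*$ over instances satisfying (11) with $|\mathcal N|\le m$ and directional bound at most $\omega$. Dimension and rank are unrestricted.

**Theorem 4.3** (Dependence on the number of components) *Put $y=m\omega(1+\omega)$. Then*

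$$\max\Big\{\frac y{1+\omega+2\sqrt y},\ \sqrt{y\Big(1-\frac1m\Big)}-\frac12\Big\}\le\bar\kappa_m(\omega)\le\min\Big\{m\omega,\ \sqrt y-\frac12+\frac1{4\sqrt y}\Big\}.$$

*In particular, $U/3\le\bar\kappa_m(\omega)\le U$ for $U=\min\{m\omega,\sqrt y\}$. For fixed $m$, $\bar\kappa_m(\omega)\sim m\omega$ as $\omega\to0$. For fixed $\omega$,*

$$\bar\kappa_m(\omega)=\sqrt{m\omega(1+\omega)}-\tfrac12+O(m^{-1/2}).$$

*Proof* Append zero matrices so that there are exactly $m$ components. The directional bound is at most $\omega$ if and only if

$$\sum_{i\in S}A_i\preceq\omega I\qquad\text{for every }S\subseteq\{1,\dots,m\}. \tag{15}$$

In particular, $X_i=\omega I$ is feasible in (7), so $\kappa_*\le m\omega$.

For the second upper bound, let $W$ attain (2). Put $B_i=W^{1/2}A_iW^{1/2}$ and $\beta=-\sum\operatorname{tr}B_i\le1$. Choose symmetric $R_i$ with $R_i^2=I$ and $B_iR_i=|B_i|$. Then $\sum\operatorname{tr}(B_iR_i)=2\kappa_*+\beta$.

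Include each index in $S$ independently with probability $p=\omega/(1+2\omega)$. Write $q=1-p$, $\tau=\sqrt{mpq}$ and $\xi_i=\mathbf 1_{\{i\in S\}}-p$. Set

$$P=\omega W-\sum_i(p+\xi_i)B_i,\qquad F=\tau I+\sum_i\xi_iR_i .$$

By (15), $P\succeq0$. Independence gives

$$\mathbb EF^2=2mpq\,I,\qquad\mathbb E\,\xi_iF^2=pq\,\big(2\tau R_i+(q-p)I\big).$$

Therefore

$$0\le\frac{\mathbb E\operatorname{tr}(PF^2)}{pq}=2m\omega-4\tau\kappa_*+\beta\,(2mp+q-p-2\tau).$$

The coefficient of $\beta$ is nonnegative, since $2\tau\le mp+q$. Replace $\beta$ by one and multiply by $1+2\omega$. This gives $4\sqrt y\,\kappa_*\le4y+1-2\sqrt y$, as required.

For the lower bounds, let

$$\Gamma_i=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(i-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_{2^{m-i}},\qquad\Lambda_i=\Gamma_i-\frac1m\sum_j\Gamma_j .$$

The $\Gamma_i$ are symmetric, traceless, pairwise anticommuting involutions. Hence, for $|S|=\alpha m$,

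$$\Big(\sum_{i\in S}\Lambda_i\Big)^2=m\alpha(1-\alpha)I .$$

First take $A_i=(2\sqrt y\,\Lambda_i-I)/m$. These matrices sum to $-I$. The largest eigenvalue of a subset sum is

$$2\sqrt{\omega(1+\omega)\alpha(1-\alpha)}-\alpha\le\omega(1-\alpha)+(1+\omega)\alpha-\alpha=\omega .$$

Thus (15) holds. Taking $W=2^{-m}I$ gives $\kappa_*\ge\sqrt{y(1-1/m)}-\frac12$.

Next take

$$A_i=\frac1m\begin{bmatrix}\omega I&\sqrt y\,\Lambda_i\\\sqrt y\,\Lambda_i&-I\end{bmatrix}.$$

Their sum dominates $-I$. Condition (15) follows from a Schur complement and the inequality

$$\omega(1+\omega)\alpha(1-\alpha)\le\omega(1-\alpha)(\omega+\alpha).$$

Put $\eta=\sqrt y/(1+\omega+2\sqrt y)$ and $W=2^{-m}\operatorname{diag}((1-\eta)I,\eta I)$. Diagonalizing $\Lambda_i$ splits $W^{1/2}A_iW^{1/2}$ into $2\times2$ blocks. It follows that $\kappa_*$ is at least the larger root of

$$\chi(\kappa)=\big(\kappa-(1-\eta)\omega\big)(\kappa+\eta)-\eta(1-\eta)\big(y-\omega(1+\omega)\big).$$

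Substitution gives $\chi(\eta\sqrt y)=-\omega\eta\big(\sqrt y-(1-\eta)\omega\big)\le0$. Hence $\kappa_*\ge\eta\sqrt y$, which is the remaining lower bound.

Finally, $1/(\eta\sqrt y)=1/(m\omega)+2/\sqrt y\le3/U$. If $y\ge1/4$, the second upper bound is at most $\sqrt y$. If $y<1/4$, then $m\omega\le y\le\sqrt y$. This proves the estimates involving $U$. The two limits follow from the displayed bounds. □

## 5 Discussion and conclusion

At a regular KKT point, one semidefinite program gives the infimum of the tangent excess over all convex restrictions. Nonsmooth majorants, coupled constraints and auxiliary variables cannot lower it. In this local worst-direction sense, the class of constant corrections used in [2] loses nothing against general convex models. The optimizing corrections depend on the limiting tangent space and multipliers, which an algorithm would have to estimate.

The directional bound is exact precisely when (2) has a rank-one maximizer. Under (11), Theorem 4.1 determines its infimum for each value of $\kappa_*$ and each bound on inertia or rank. For a prescribed number of components, Theorem 4.3 determines the worst case within a factor of three and in two limits. Its exact value for general finite $m$ and $\omega$ is not determined here.
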